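\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sym}{\mathrm{Sym}\,}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\from}[1]{\xleftarrow{\;#1\;}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hspace*{\fill}\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Equivalence of Tame Recursive p-Programs\\ Is Decidable in the Independence Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence of recursive Datalog programs is undecidable. We show that this changes in the probabilistic deductive databases of Lakshmanan and Sadri when all confidences are combined in the independence mode. We consider programs with no constants and no repeated variables in rule heads. Such a program is {\em tame} if the recursion that runs only through rules without local variables is linear, and the part of it that merely copies atoms is damped. Arities, joins, auxiliary predicates and all other recursion are unrestricted, so the class contains the chain programs for which classical equivalence is undecidable. We prove that one can decide, in doubly exponential time, whether two tame programs give their goals the same confidence on every database. If every recursive cycle uses a rule with a local variable, and the arities and the number of variables per rule are bounded, then randomized polynomial time suffices. The algorithm computes a finite certificate of equivalence. Its completeness rests on an algebraic independence theorem for the products that a recursive program forms over the database. We also show that equivalence becomes undecidable if either half of tameness is dropped, and that containment is undecidable even without recursion.
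\end{abstract}

\section{Introduction}\label{intro}

A query optimizer replaces a program by another with the same answers, so it needs to know when two programs are equivalent. For classical Datalog no algorithm can tell \citep{Shmueli}. \citet{LS} extended Datalog to {\em p-programs}, whose facts and rules carry confidence levels that are combined according to a chosen {\em mode}. They proved that bottom-up evaluation ends after polynomially many iterations when recursive predicates use positive correlation for disjunction, and that it need not end otherwise. They left query optimization as an open issue.

Under positive correlation, the classical undecidability carries over at once. Under independence one might expect worse, since answers are limits of infinite computations and need not even be continuous in the data. We show that, on the contrary, independence makes equivalence decidable, apart from some recursion that never leaves a single tuple of constants. We first review what is known under other semantics.

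\head{Classical Semantics}

\noindent
Equivalence is undecidable already for chain programs, which simulate context-free grammars \citep{Shmueli}. It is decidable for monadic programs \citep{CGKV} and for guarded ones \citep{BCO}, and when one of the two programs is non-recursive \citep{CV97}. \citet{Sagiv} decides the stronger relation of uniform equivalence, which compares all predicates and allows input facts for all of them. We compare only the goals, and the two programs may have unrelated auxiliary predicates.

\head{Quantitative Semantics}

\noindent
The closest earlier work is that of \citet{LShiri}, who characterize containment for several classes of conjunctive queries in a framework that includes p-programs. Conjunctive queries and their unions have also been studied under bag semantics \citep{CV93,IR} and over semirings \citep{Green}. These results concern non-recursive queries. With recursion, bag equivalence includes multiplicity equivalence of context-free grammars, which \citet{Balaji} describe as a long-standing open problem. The independence mode is not a semiring semantics, because its conjunction does not distribute over its disjunction. Nor is it the possible-worlds semantics of Datalog over independent facts, for which equivalence is just classical equivalence. We know of no earlier decision procedure for equivalence of recursive programs in the independence mode.

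\head{Other Related Work}

\noindent
Several of our tools come from elsewhere. Equivalence of grammars becomes decidable when the parse trees are visible \citep{McNaughton}, and \citet{Fefferman} showed that a nonlinear activation makes the structure of a generic feed-forward network visible in its output. Logarithms play a similar role here, through the theorem of \citet{Ostrowski} and \citet{Kolchin}. Replacing copies of an element by a weight is standard in the theory of homomorphism counts \citep{Lovasz}. Deciding equivalence by a chain of subspaces goes back to \citet{Schutz}.

\medskip
Our results are listed below. They concern programs in the independence mode with no constants and no repeated head variables.
\begin{itemize}
\item We attach to a tame program finitely many kinds of {\em masses}, the logarithms of the products it forms over the database (Section~\ref{algebra}). We prove an algebraic independence theorem for the exponentials of such quantities (Section~\ref{calculus}).
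\item We define finite {\em certificates} of equivalence and prove them sound and complete for tame programs (Section~\ref{proofs}). In particular, tame programs that agree whenever the input confidences are small agree everywhere.
\item We decide equivalence of tame programs in doubly exponential time. For programs of bounded width in which every recursive cycle uses a local variable, we decide it in randomized polynomial time (Section~\ref{complexity}).
\item We show that neither condition in the definition of tameness can be dropped, and that equivalence cannot be replaced by containment (Section~\ref{complexity}).
\end{itemize}

\section{Motivation}\label{motiv}

In this section we fix the problem, give two examples, and state the main theorem.

Predicates are divided into input (EDB) and derived (IDB) predicates. A program is a finite list of rules
\[ r:\quad p(\bar x)\from{c_r}B_1,\dots,B_n\qquad(n\ge1), \]
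where $p$ is an IDB predicate. Throughout the paper, rules contain no constants, and the variables $\bar x$ are distinct and all occur in the body. The remaining variables $\bar z$ of the body are {\em local}. Rules and body atoms may be repeated. A database consists of a finite domain $V$ and a confidence for each ground EDB atom over $V$.

In \citet{LS}, a confidence is a pair $\langle[\alpha,\beta],[\gamma,\delta]\rangle$ of intervals for belief and doubt. We assume that rule confidences have rational endpoints. In the coordinates $(\alpha,\beta,1-\delta,1-\gamma)$, the truth order is the componentwise order, its least element is $0$, and conjunction and disjunction under independence act on each coordinate as
\[ ab\qquad\mbox{and}\qquad a\oplus b=1-(1-a)(1-b). \]
So a p-program in the independence mode is a tuple of four {\em scalar programs}, whose confidences are numbers in $[0,1]$. Any number $t$ is realized in all four coordinates by the consistent level $\langle[t,t],[1-t,1-t]\rangle$. Hence two p-programs are equivalent exactly when the four pairs of scalar programs are, and every scalar program can be regarded as a p-program. From now on programs are scalar.

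Write $b_r(\bar x,\bar z)=c_rB_1\cdots B_n$. The immediate consequence operator is
\begin{equation}\label{tp}
T(v)(p(\bar a))=1-\prod_r\prod_{\bar d}\bigl(1-b_r(\bar a,\bar d)\bigr),
\end{equation}
where $r$ ranges over the rules for $p$, the tuple $\bar d$ ranges over all values in $V$ of the local variables of $r$, and IDB atoms are evaluated in $v$. The meaning of the program is the least fixpoint $\sup_nT^n(0)$. Two programs can be merged after renaming their IDB predicates apart. So the problem is, given one program and two IDB predicates $p,q$ of the same arity, to decide whether $p\equiv q$. This means that $p(\bar a)$ and $q(\bar a)$ have the same value in the least fixpoint, for every database and every $\bar a$.

\begin{ex}\rm
Classical equivalences can fail. Let all rules have confidence 1, and define $p$ by $p(x,y)\leftarrow e(x,y)$ together with one of
\[ p(x,y)\leftarrow e(x,z),p(z,y),\qquad\qquad p(x,y)\leftarrow p(x,z),e(z,y). \]
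Take $e(1,2)=\frac12$ and $e(2,3)=e(3,4)=e(2,4)=1$, with all other facts 0. Then $p(1,4)$ is $\frac12$ with the first rule and $\frac34$ with the second.
\end{ex}

\begin{ex}\label{square}\rm
Equivalence is nevertheless more than isomorphism of proof trees. Consider
\[
\begin{array}{lll}
p(x,y)\from{1}e(x,y), &\quad& q(x,y)\from{1}e(x,y),\\
p(x,y)\from{1/2}p(x,z),p(z,y), && q(x,y)\from{3/4}s(x,z,y),\\
p(x,y)\from{1/2}p(x,z),p(z,y), && s(x,z,y)\from{1}q(x,z),q(z,y),\\
&& s(x,z,y)\from{1/3}q(x,z),q(z,y).
\end{array}
\]
Here $p\equiv q$, because $\frac t2\oplus\frac t2=\frac34(t\oplus\frac t3)$. Now raise the two confidences $\frac12$ to 1 and take a domain with one element. As the only input fact passes $\frac5{32}$, the value of $p$ jumps from $\frac13$ to 1. So a least fixpoint is not the analytic continuation of its behavior on small inputs.
\end{ex}

\begin{defn}[Tame programs]\label{tame}\rm
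A rule is {\em flat} if it has no local variable. A {\em copy rule} is a flat rule whose body is a single IDB atom. The {\em flat graph} has an edge $p\to q$ between IDB predicates whenever $q$ occurs in the body of a flat rule for $p$. Let $C_{pq}$ be the sum of the confidences of the copy rules with head predicate $p$ and body predicate $q$. A program is {\em tame} if
\begin{itemize}
\item[(T1)] the matrix $C$ has spectral radius less than 1, and
\item[(T2)] each flat rule has at most one body atom, counting repetitions, whose predicate lies in the same strongly connected component of the flat graph as its head.
\end{itemize}
It is {\em strongly tame} if the flat graph is acyclic. A p-program is (strongly) tame if its four scalar programs are.
\end{defn}

Strongly tame programs are tame, whatever their confidences. They include the examples above and the chain program of every context-free grammar in Chomsky normal form. The {\em width} of a program $P$ is the least $k\ge1$ that bounds all arities and the number of variables in each rule. We put $\nu=|P|\,k^k$, where $|P|$ is the length of $P$ in bits.

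\begin{thm}\label{main}
In the independence mode, for programs with no constants and no repeated head variables, equivalence is decidable
\begin{itemize}
\item[(a)] in deterministic time $2^{\poly(\nu)}$ if the programs are tame;
\item[(b)] in randomized time $\poly(\nu)$, with bounded error, if they are strongly tame.
\end{itemize}
\end{thm}

Until Section~\ref{limits}, we fix a tame program of width $k$.

\section{The Algebra of Local Series}\label{algebra}

A non-flat rule $r$ contributes to (\ref{tp}) the factor $\exp(-M_r(\bar a))$, where $M_r(\bar a)=-\sum_{\bar d}\log(1-b_r(\bar a,\bar d))$. In this section we treat these quantities as free variables. We use the following form of the implicit function theorem.

\begin{fact}\label{ift}
Let $f(v,s)$ be analytic near the origin, with $f(0,0)=0$, and let its Jacobian in $v$ at the origin have spectral radius less than 1. Then $v=f(v,s)$ has a unique solution in power series without constant term. For small $s$ this solution converges, and its sum is the limit of the iteration of $f(\cdot,s)$ from $v=0$.
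\end{fact}

The last claim holds because, in a suitable norm, $f(\cdot,s)$ is a contraction of a small ball. Formal existence and uniqueness require only that the identity minus the Jacobian be invertible over the coefficient ring. They persist when series without constant term are substituted for $s$.

\begin{defn}\rm
Let $X$ be a finite set of variables. The {\em symbols} over $X$ are the EDB atoms with arguments in $X$ and the {\em masses} $M_r(\bar y)$. Here $r$ is a non-flat rule and $\bar y$ is a tuple over $X$, possibly with repetitions, whose length is the arity of the head of $r$. A {\em local series} over $X$ is a formal power series over $\Q$ in these symbols. We write $E_X$ for the $\Q$-vector space whose basis is the set of masses in which exactly the variables of $X$ occur.
\end{defn}

Note that $E_X=0$ if $|X|>k$. The {\em flat equations} over $X$ are
\begin{equation}\label{flat}
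p(\bar y)=1-\prod_{r\ \rm flat}\bigl(1-b_r(\bar y)\bigr)\prod_{r\ \rm not\ flat}\exp\bigl(-M_r(\bar y)\bigr),
\end{equation}
one for each IDB atom $p(\bar y)$ over $X$, with $r$ ranging over the rules for $p$.

\begin{lemma}\label{local}
The flat equations have a unique solution in local series without constant term. It commutes with substitutions of variables for variables. If a variable occurs in an atom, then it occurs in every monomial of the series of that atom.
\end{lemma}

\pf Only copy rules contribute to the Jacobian of (\ref{flat}) in the IDB atoms at the origin. By (T1) there is a positive vector $w$ with $Cw<w$. Giving each atom the entry of its predicate yields the same inequality for the Jacobian, so Fact~\ref{ift} applies. Uniqueness gives the claim on substitutions. In particular, the series of an atom involves only symbols over its own variables. Finally, set to 0 all symbols that contain a variable $x$. Since head variables occur in the body, we get a solution by setting to 0 the atoms that contain $x$ and keeping the others. Uniqueness gives the last claim. \done

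We identify each IDB atom with its local series. For a non-flat rule $r$, put
\[ \lambda_r=-\log(1-b_r), \]
and let $\kappa_r$ be obtained from $\lambda_r$ by deleting the monomials that consist of a single mass. A {\em $\kappa$-instance} is the result of substituting variables, not necessarily distinct, for the variables of some $\kappa_r$. We will use two properties. Each variable of a $\kappa$-instance occurs in each of its monomials. And the derivative of a $\kappa$-instance with respect to a mass has no constant term.

The deletion accounts for changes in the order of summation. A program may project out two variables at once, or one at a time in either order, with the same result. The next definition gives these three ways a common form.

\begin{defn}[Kernels]\label{kernel}\rm
Let $z_1,\dots,z_s\notin X$, where $s\ge0$. A {\em kernel of degree $s$} over $X$ is a rational linear combination of $\kappa$-instances over $X\cup\{z_1,\dots,z_s\}$, each containing all of $z_1,\dots,z_s$, which is symmetric in $z_1,\dots,z_s$. Let $\Sym$ denote averaging over the permutations of $z_1,\dots,z_s$.

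For $g\in E_X$ we define kernels $K_s[g]$ of degree $s$, linear in $g$, by downward induction on $|X|$. Let $g=M_r(\bar y)$, and let $\bar z=z_1,\dots,z_t$ be fresh names for the local variables of $r$. By Lemma~\ref{local},
\[ \lambda_r(\bar y,\bar z)=\kappa_r(\bar y,\bar z)+g^\sharp\qquad\mbox{with } g^\sharp\in E_{X\cup\bar z}. \]
Put $K_s[g]=0$ for $s<t$, $K_t[g]=\Sym\kappa_r(\bar y,\bar z)$, and $K_s[g]=\Sym K_{s-t}[g^\sharp]$ for $s>t$.
\end{defn}

Thus $K_0[g]=0$. Each instance in $K_s[g]$ contains all of $X\cup\{z_1,\dots,z_s\}$, so $K_s[g]=0$ when $|X|+s>k$.

\section{A Calculus of Aggregates}\label{calculus}

On an actual database the masses are not free. In this section we study the algebraic relations among them. The method is to give each element a weight and differentiate with respect to it.

\subsection{Weighted Domains}

Let $V$ be a finite set. Take an indeterminate $e_B$ for each ground EDB atom $B$ over $V$, and an indeterminate {\em weight} $m_v$ for each $v\in V$. Put $R_V=\Q[m][[e]]$, and write $\int f(z)\,dz$ for $\sum_{v\in V}m_vf(v)$. Consider the flat equations over $V$ together with
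\begin{equation}\label{mass}
M_r(\bar a)=\int\lambda_r(\bar a,\bar z)\,d\bar z .
\end{equation}
When all weights are 1, these are the fixpoint equations of $T$. A positive integer weight stands for that many indistinguishable copies of an element.

\begin{defn}\rm
An {\em invariant} over $X$ is a family of series $f(V,\bar a)\in R_V$, indexed by the finite sets $V$ and the maps $\bar a:X\to V$, such that for all maps $\pi:V'\to V$ and $\bar a:X\to V'$,
\begin{equation}\label{natural}
f(V',\bar a)\Big|_{e_B:=e_{\pi(B)}}=f(V,\pi\circ\bar a)\Big|_{m_v:=\sum_{\pi(v')=v}m_{v'}} .
\end{equation}
\end{defn}

Invariants are closed under sums, products, substitution of variables, integration, and limits in the $e$-adic topology. When we speak of a domain $X\sqcup V$, each variable of $X$ denotes itself and has weight 0. An element $v$ is {\em isolated} if $e_B$ has been set to 0 for every $B$ containing $v$.

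\begin{prop}\label{basic}
(i) Equations (\ref{flat}) and (\ref{mass}) have a unique solution in $R_V$ that vanishes at $e=0$. Substituting it into a local series over $X$ gives an invariant, the {\em value} of the series. The value of an IDB atom is its own solution.

\noindent(ii) An invariant over $X$ is zero if it is zero on all domains $X\sqcup V$.

\noindent(iii) If $v$ is isolated, then the ground atoms, masses and $\kappa$-instances that contain $v$ have value 0. The others have the same values as on $V\setminus\{v\}$.

\noindent(iv) The value of $g\in E_X$ is $\sum_s\int K_s[g]\,dz_1\cdots dz_s$, where each kernel stands for its value.
\end{prop}

\pf (i) Substitute (\ref{mass}) into (\ref{flat}). The Jacobian $J$ at the origin comes from the rules whose body is a single IDB atom. The arity of that atom is at least the arity of the head, and is larger if the rule is not flat. So $J$ is block triangular, and its diagonal blocks are those of the Jacobian in Lemma~\ref{local}. Hence $J$ has spectral radius less than 1 for all weights, and $I-J$ is invertible over $\Q[m]$. This gives existence and uniqueness. The solution on $V$, with the weights on the right of (\ref{natural}), pulls back along $\pi$ to a solution on $V'$. So (\ref{natural}) follows from uniqueness. The last claim follows from uniqueness for (\ref{flat}).

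(ii) Apply (\ref{natural}) to the map $X\sqcup V\to V$ that is $\bar a$ on $X$ and the identity on $V$.

(iii) The solution on $V\setminus\{v\}$, extended by zeros, is a solution on $V$.

(iv) Follow the induction in Definition~\ref{kernel}, using (\ref{mass}). Symmetrization does not change an integral. \done

A local series is {\em null} if its value is the zero invariant. An {\em aggregate} over $X$ is an invariant presented as a finite sum
\[ G=\sum_{s\ge s_0}\int K_s\,dz_1\cdots dz_s, \]
where $K_s$ is a kernel of degree $s$ over $X$.

\subsection{Algebraic Independence}

The following theorem is the main step of the paper.

\begin{thm}\label{indep}
For $j=1,\dots,n$, let $G_j=\sum_{s\ge s_j}\int K_{j,s}\,d\bar z$ be aggregates over $X$, with $s_j\ge1$. Suppose that, for each $s$, the values of the kernels $K_{j,s}$ with $s_j=s$ are linearly independent over $\Q$. Then no nonzero rational polynomial in the EDB atoms over $X$ and in $\exp G_1,\dots,\exp G_n$ is the zero invariant.
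\end{thm}

The proof needs three lemmas. For a fixed $V$, let $\A\subseteq\Q[[e]]$ be the ring of series that are algebraic over $\Q(e)$. Let $\LL$ be the $\Q$-span of the series $\log w$ with $w\in\A$ and $w(0)=1$. The first lemma is a case of the Ostrowski--Kolchin theorem, and we recall its standard proof.

\begin{lemma}\label{logs}
Let $a_i\in\A$ and $\ell_i\in\LL$ satisfy $\sum_ia_i\ell_i=0$. Then $\sum_ia_i(e)\ell_i(e')=0$, where $e'$ is a second family of indeterminates.
\end{lemma}

\pf It suffices to show that $\Q$-independent elements $\ell_i$ of $\LL$ are independent over the fraction field $\mathbb F$ of $\A$. This field is closed under partial derivatives and contains those of the $\ell_i$. Suppose that some nontrivial $\mathbb F$-combination of the $\ell_i$ lies in $\mathbb F$. Take one with the fewest terms, and scale one coefficient to 1. Differentiating gives such a combination with fewer terms, so all the coefficients are constants. Thus some nonzero $\ell\in\LL$ is algebraic. After multiplying by an integer, $\ell=\log w$ with $w$ algebraic and not constant. Restrict to a generic line through the origin, and pass to the compact Riemann surface of $\ell$ and $w$. There $dw/w$ has a nonzero residue at a zero of $w$, whereas $d\ell$ has no residues. This is a contradiction. \done

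Suppose that the weights are positive integers. Then the ground IDB atoms solve a polynomial system with invertible Jacobian, so they lie in $\A$. Hence the values of masses, $\kappa$-instances and aggregates lie in $\LL$, and their exponentials lie in $\A$. If $K$ is a kernel and $g$ is a mass, then the value of $\partial K/\partial g$ also lies in $\A$. Indeed, implicit differentiation of (\ref{flat}) expresses it as a rational function of atoms and exponentials of masses, whose denominator is nonzero at the origin.

Now let the weights be indeterminates again. Let $u$ be a new variable, and let $D$ denote the derivative with respect to the weight of the element assigned to $u$. For an aggregate $G=\sum_{s\ge s_0}\int K_s\,d\bar z$, symmetry of the kernels and the chain rule give
\begin{equation}\label{chain}
DG=G'+\sum_s\sum_g\int\frac{\partial K_s}{\partial g}\,Dg\;d\bar z,
\qquad
G'=\sum_{s\ge1}s\int K_s(u,z_2,\dots,z_s)\,dz_2\cdots dz_s,
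\end{equation}
where $g$ ranges over the masses over $X\cup\bar z$. Note that $G'$ is an aggregate over $X\cup\{u\}$. Each $g$ is itself an aggregate by Proposition~\ref{basic}(iv), so we may apply (\ref{chain}) to $Dg$, and repeat. Each step introduces a factor $\partial K/\partial g$ that vanishes at $e=0$. We therefore obtain an $e$-adically convergent expansion
\begin{equation}\label{expand}
DG=G'+\sum\int a\,\kappa\;d\bar y .
\end{equation}
In each term, $a$ is an invariant over $X\cup\bar y$ that vanishes at $e=0$, the factor $\kappa$ is a $\kappa$-instance over $X\cup\bar y\cup\{u\}$, and $|\bar y|\ge s_0$.

\begin{lemma}\label{split}
Let $G_j$ be aggregates, and let $F_j$ be invariants that lie in $\A$ whenever the weights are positive integers. Suppose $\sum_jF_j\,DG_j=0$, and expand each $DG_j$ by (\ref{expand}). Then the identity remains true when $G_j'$ and the factors $\kappa$ are evaluated at $e'$, while $F_j$ and the factors $a$ are evaluated at $e$.
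\end{lemma}

\pf Fix $V$, an assignment of $X\cup\{u\}$, and positive integer weights. Write (\ref{chain}) for every mass, up to renaming, and for every assignment of its variables in $V$. This is a finite linear system $\xi=\xi'+J\xi$. The entries of $\xi'$ are rational combinations of ground $\kappa$-instances. The entries of $J$ lie in $\A$ and vanish at $e=0$. The repeated substitution that gives (\ref{expand}) is the expansion of $(I-J)^{-1}=\sum_nJ^n$, a matrix over $\A$. So, on collecting terms, the coefficient in $\sum_jF_j\,DG_j$ of each of the finitely many ground $\kappa$-instances lies in $\A$. Lemma~\ref{logs} now proves the claim for these weights. The coefficient of each monomial in $e,e'$ is a polynomial in the weights, so the claim holds identically. \done

\begin{lemma}\label{termwise}
If an aggregate $G=\sum_{s\ge0}\int K_s\,d\bar z$ is zero, then every $K_s$ is null.
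\end{lemma}

\pf We use induction on the largest degree, for all $X$ at once. The case of degree 0 is trivial. Otherwise apply Lemma~\ref{split} to $DG=0$, and put $e=0$. All the factors $a$ vanish, so $G'=0$. The kernels of $G'$ are the $sK_s$ with $s\ge1$, now of degree $s-1$ over $X\cup\{u\}$. They are null by induction. Since $G=0$, so is $K_0$. \done

\noindent{\bf Proof of Theorem \ref{indep}.}
Let $F$ be a nonzero polynomial of least degree, in the EDB atoms over $X$ and variables $A_1,\dots,A_n$, that vanishes at $A_j=\exp G_j$. Let $F_j$ be the invariant obtained from $A_j\,\partial F/\partial A_j$ by the same substitution. The EDB atoms alone are independent, so $F$ involves some $A_j$. For that $j$, minimality gives $F_j\ne0$. Applying $D$ gives
\[ \sum_jF_j\,DG_j=0, \]
and Lemma~\ref{split} applies to this identity.

Let $d_j$ be the least degree in the weights of a monomial of $F_j$ on any domain $X\sqcup V_1$, with $d_j=\infty$ if $F_j=0$. Some $d_j$ is finite by Proposition~\ref{basic}(ii). Choose $i$ to minimize $d_i+s_i$. Fix $V_1$ and a monomial $\mu$, in $e$ and the weights of $V_1$, that occurs in $F_i$ and has degree $d_i$ in the weights.

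For an arbitrary finite set $V_2$, evaluate the identity of Lemma~\ref{split} on the domain
\[ X\sqcup\{u\}\sqcup V_1\sqcup V_2\sqcup\{o\}. \]
Give weight 0 to $X\cup\{u\}$, and weight $-\sum_{v\in V_2}m_v$ to $o$. Set $e$ to 0 except on atoms over $X\cup V_1$. Set $e'$ to 0 except on atoms over $X\cup\{u\}\cup V_2$.

Consider a term $\int a\kappa\,d\bar y$ in the expansion of $DG_j$. Let $y_1,\dots,y_s$ be the variables of $\bar y$ that occur in $\kappa$. Integrating $a$ over the others gives an invariant $a^*$, all of whose monomials have degree at least $s_j-s$ in the weights. By Proposition~\ref{basic}(iii), only values of $y_1,\dots,y_s$ in $V_2$ contribute to the remaining integral. By the same proposition, $\kappa(e')$ and $G_j'(e')$ have their values on $X\sqcup\{u\}\sqcup V_2$. Next apply (\ref{natural}) to the map that collapses $V_2\cup\{u,o\}$ to one point. That point is isolated for $e$ and has weight 0. So $a^*(e)$ is a series in $e$ and the weights of $V_1$ that depends neither on $V_2$ nor on $y_1,\dots,y_s\in V_2$. Likewise, $F_j(e)$ has its value on $X\sqcup V_1$.

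Take the coefficient of $\mu$ in the identity. Only finitely many terms contribute. After symmetrization, the result is a single aggregate $H$ over $X\cup\{u\}$ that vanishes on every domain $X\sqcup\{u\}\sqcup V_2$. So $H=0$, and all its kernels are null by Lemma~\ref{termwise}.

We compute the kernel of $H$ of degree $s_i-1$. A term $F_j\int a\kappa\,d\bar y$ with $s=s_i-1$ does not contribute, since the monomials of $F_ja^*$ have degree at least
\[ d_j+s_j-(s_i-1)>d_i \]
in the weights. A term $F_jG_j'$ contributes only if $s_j\le s_i$ and $d_j\le d_i$. By the choice of $i$, this forces $s_j=s_i$. So the kernel is
\[ s_i\sum_{j:\,s_j=s_i}([\mu]F_j)\,K_{j,s_i}(u,z_2,\dots,z_{s_i}), \]
where $[\mu]F_j$ is the coefficient of $\mu$ in $F_j$. It is null, and $[\mu]F_i\ne0$. This contradicts the hypothesis. \done

\section{Proof Theory}\label{proofs}

A proof of equivalence will be a set of linear relations among masses, each of which can be derived by assuming all of them and unfolding the rules once.

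\begin{defn}[Certificates]\rm
A {\em relation family} $W$ consists of subspaces $W_X\subseteq E_X$ that are preserved by bijections between sets of variables. A local series over $X$ {\em reduces to 0 modulo $W$} if its restriction to the common zero set of the linear forms in the spaces $W_Y$, $Y\subseteq X$, is the zero series. Put
\[ \Phi(W)_X=\{g\in E_X:\ K_s[g]\mbox{ reduces to 0 modulo $W$ for every }s\}. \]
We call $W$ a {\em certificate} if $W\subseteq\Phi(W)$.
\end{defn}

A relation family is a finite object, given by one subspace for each size $|X|\le k$. In Example~\ref{square}, let $M_1,M_2,M_3$ be the masses of the three non-flat rules, the last being the one for $q$. The forms $M_1(\bar y)+M_2(\bar y)-M_3(\bar y)$ span a certificate, and $p(x,y)-q(x,y)$ reduces to 0 modulo it. In the theorems below, $\bar x$ is a tuple of distinct variables.

\begin{thm}[Soundness]\label{sound}
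In a tame program, if $p(\bar x)-q(\bar x)$ reduces to 0 modulo a certificate, then $p\equiv q$.
\end{thm}

By Example~\ref{square}, we cannot continue the whole least fixpoint analytically. We will continue only the solution of the flat equations, and handle the other rules by iteration.

A {\em point} over $X$ gives a number in $[0,1)$ to each EDB atom over $X$, and a number in $[0,\infty)$ to each mass over $X$. It {\em satisfies} $W$ if all forms in the spaces $W_Y$, $Y\subseteq X$, vanish at it. At a point, we evaluate IDB atoms by the least solution of (\ref{flat}) in $[0,1]$. We evaluate $\lambda_r$ as $-\log(1-b_r)$, and $\kappa_r$ as $\lambda_r$ minus the deleted linear form.

\begin{lemma}\label{points}
At every point, all IDB atoms are less than 1. Let $f$ be a kernel or a difference of IDB atoms. If $f$ reduces to 0 modulo $W$, then $f$ is zero at every point that satisfies $W$.
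\end{lemma}

\pf Multiply all coordinates of the point by $t$, where $0<t<1+\eta$ and $\eta>0$ is small enough that the result is a point. We show that the atoms are less than 1 and analytic in $t$. The lemma follows, since for small $t$ they are the sums of their series by Fact~\ref{ift}, and so $f$ vanishes there.

The set of atoms with value 0 does not depend on $t$. Delete these atoms, and delete the factors equal to 1 from the other equations. Process the strongly connected components of the remaining dependency graph from the bottom up. By (T2), the equations of a component have the form
\[ v_i=f_i(v)=1-h_i\prod_l\bigl(1-a_{il}v_{j(i,l)}\bigr). \]
By induction, $h_i$ and $a_{il}$ are analytic in $t$ and lie in $(0,1]$. Also $a_{il}=1$ only for a copy rule of confidence 1. Some $h_i$ is less than 1, because the least solution $v$ is positive.

If $v_i=1$, then some factor vanishes, so a copy rule of confidence 1 leads to another atom of value 1. Repeating this gives a cycle of such rules, contrary to (T1). Hence $0<v_i<1$ for all $i$. The Jacobian $J$ at $v$ is therefore nonnegative and irreducible, or is the $1\times1$ zero matrix.

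Each $f_i$ is concave along nonnegative directions in the unit cube, since a product of nonnegative nonincreasing affine functions is convex. So $Jv\le v-f(0)$. The vector $f(0)$ is nonnegative and nonzero. Multiplying by a positive left Perron vector shows that $J$ has spectral radius less than 1. Any other solution $v'$ in the cube has $v'\ge v$, and concavity gives $v'-v\le J(v'-v)$. Thus $v'=v$. The solution is unique and $I-J$ is invertible, so it is analytic in $t$ by the implicit function theorem. \done

\noindent{\bf Proof of Theorem \ref{sound}.}
Let $W$ be the certificate, and fix a database on $V$. We may assume that all its confidences are less than 1. Indeed, each $T^n(0)$ is continuous and monotone in the database. So if we multiply the database by $t$ and let $t$ increase to 1, the least fixpoints converge to the original one.

A {\em state} $\sigma$ gives a number $\sigma(g,\bar a)\in[0,\infty)$ to each mass $g\in E_X$ and each map $\bar a:X\to V$, consistently with bijective renamings. We extend it linearly to $E_X$. It satisfies $W$ if $\sigma(g,\bar a)=0$ whenever $g\in W_X$. For states $\sigma,\tau$ and a map $\bar b:Y\to V$, define a point $[\sigma,\tau]_{\bar b}$ over $Y$ as follows. It takes the EDB atoms from the database, the masses in $E_Y$ from $\tau$, and the masses on proper subsets of $Y$ from $\sigma$.

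Define the next state $\sigma^+$ on $E_X$, by downward induction on $|X|$:
\[ \sigma^+(M_r(\bar y),\bar a)=\sum_{\bar d}\ \lambda_r(\bar y,\bar z)\ \mbox{ at }[\sigma,\sigma^+]_{\bar a,\bar d}. \]
The right side uses $\sigma^+$ only on $E_{X\cup\bar z}$, so this is well defined. The form $g^\sharp$ of Definition~\ref{kernel} is evaluated in $\sigma^+$. Following the induction in that definition, we get for all $g\in E_X$
\[ \sigma^+(g,\bar a)=\sum_{s\ge1}\ \sum_{\bar d\in V^s}K_s[g]\ \mbox{ at }[\sigma,\sigma^+]_{\bar a,\bar d}. \]
Suppose that $\sigma$ satisfies $W$, and that $\sigma^+$ satisfies it on sets larger than $X$. Then all the points on the right satisfy $W$. For $g\in W_X\subseteq\Phi(W)_X$, Lemma~\ref{points} gives $\sigma^+(g,\bar a)=0$. By downward induction, $\sigma^+$ satisfies $W$.

Put $\sigma_0=0$ and $\sigma_{n+1}=\sigma_n^+$. All these states satisfy $W$. By Lemma~\ref{points}, $p(\bar x)$ and $q(\bar x)$ agree at every point $[\sigma_n,\sigma_n]_{\bar a}$. It remains to show that the atoms at these points converge to the least fixpoint $v^*$. We claim that, for every IDB atom $B$ over $Y$ and every $\bar b:Y\to V$,
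\[ T^n(0)(B[\bar b])\ \le\ \bigl(B\mbox{ at }[\sigma_n,\sigma_n]_{\bar b}\bigr)\ \le\ v^*(B[\bar b]). \]

For the upper bound, let $M_r^*(\bar a)\in[0,\infty]$ be the masses computed from $v^*$. If the masses of a point are at most the corresponding $M^*$, then $v^*$ pulls back to a prefixed point of (\ref{flat}), and so bounds the atoms at that point. Induction on $n$, and downward on $|X|$, shows that every $\sigma_n$ is bounded by $M^*$.

For the lower bound, note that $\sigma\mapsto\sigma^+$ is monotone, so $\sigma_n\le\sigma_{n+1}$. Assume the bound for $n$. Then the masses in $\sigma_{n+1}$ are at least those computed from $T^n(0)$, and the atoms at $[\sigma_{n+1},\sigma_{n+1}]_{\bar b}$ are at least $T^n(0)$. Substituting both facts into the right side of (\ref{flat}) gives the bound for $n+1$. \done

\begin{thm}[Completeness]\label{complete}
In a tame program, suppose that on each domain, $p$ and $q$ agree on all databases with sufficiently small confidences. Then $p(\bar x)-q(\bar x)$ reduces to 0 modulo a certificate.
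\end{thm}

\pf With all weights equal to 1, Fact~\ref{ift} and the proof of Proposition~\ref{basic}(i) show that the formal solution sums to the least fixpoint for small $e\ge0$. So the values of $p(\bar x)$ and $q(\bar x)$ agree for these weights, on every domain. By (\ref{natural}) they agree for all positive integer weights, and hence identically. Thus $p(\bar x)-q(\bar x)$ is null.

Let $W_X$ be the space of null elements of $E_X$. We prove the following claim.

\medskip\noindent
(*) If $f$ is a kernel or a difference of IDB atoms, and $f$ is null, then $f$ reduces to 0 modulo $W$.

\medskip\noindent
This suffices. For $g\in W_X$, every $K_s[g]$ is null by Proposition~\ref{basic}(iv) and Lemma~\ref{termwise}. So (*) shows that $W$ is a certificate, and that $p(\bar x)-q(\bar x)$ reduces to 0 modulo $W$.

To prove (*), let $X$ be the set of all variables of $f$. For each $Y\subseteq X$ choose a complement $E_Y'$ of $W_Y$ in $E_Y$, and let $E'=\bigoplus_YE_Y'$. No nonzero $g=\sum_Yg_Y\in E'$ is null. To see this, take a minimal $Y$ with $g_Y\ne0$, and isolate $X\setminus Y$ in a domain $X\sqcup V$. By Proposition~\ref{basic}(iii), the value of $g$ becomes that of $g_Y$ on $Y\sqcup V$. This is nonzero for some $V$, by Proposition~\ref{basic}(ii).

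Put $K_s[g]=\sum_YK_s[g_Y]$. By Proposition~\ref{basic}(iv), the linear map that sends $g\in E'$ to the values of $K_1[g],K_2[g],\dots$ is injective. Choose a basis $G_1,\dots,G_n$ of $E'$ in echelon form for this map. That is, if $s_j$ is least such that $K_{s_j}[G_j]$ is not null, then the leading kernels of any one degree have linearly independent values. Omit the null kernels of degree less than $s_j$ from the presentation of $G_j$. Then Theorem~\ref{indep} applies to $G_1,\dots,G_n$.

Modulo $W$, every mass over $X$ is a rational combination of the $G_j$. So $f$ restricts to a series $f_0$ in the EDB atoms and the formal variables $G_j$, with the same value as $f$. Let $\mathbb F$ be the field generated over $\Q$ by the EDB atoms and the formal series $\exp G_j$. The exponential of each restricted mass is algebraic over $\mathbb F$. So are the restricted IDB atoms, since (\ref{flat}) has invertible Jacobian. Put $h=f_0$ if $f$ is a difference of atoms, and $h=\exp(f_0)-1$ if $f$ is a kernel. In both cases $h$ is algebraic over $\mathbb F$ and has value 0.

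If $h\ne0$, there is an equation $\sum_iF_ih^i=0$ whose coefficients are polynomials in the EDB atoms and the $\exp G_j$, with $F_0\ne0$. Taking values shows that $F_0$ is the zero invariant, contrary to Theorem~\ref{indep}. Hence $h=0$, and so $f_0=0$. \done

Together, the two theorems show that $p\equiv q$ holds in a tame program exactly when there is a certificate for it. They also show that agreement on small inputs implies agreement on all inputs, even beyond the jumps of the least fixpoint.

\section{Complexity and Undecidability}\label{complexity}

\subsection{Computing the Greatest Certificate}

The operator $\Phi$ is monotone. So the chain $E\supseteq\Phi(E)\supseteq\Phi^2(E)\supseteq\cdots$ contains every certificate, and by counting dimensions it reaches the greatest one after $\poly(\nu)$ rounds. Our algorithm computes this certificate and tests whether $p(\bar x)-q(\bar x)$ reduces to 0 modulo it. It is correct by Theorems~\ref{sound} and~\ref{complete}. Each series that it meets has at most $k$ variables, over which there are $\poly(\nu)$ symbols, atoms and $\kappa$-instances. The coefficients that express $K_s[g]$ in terms of $\kappa$-instances, for a mass $g$, are found by linear algebra in time $\poly(\nu)$.

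To implement a round we use the following bound.

\begin{fact}[\citealp{Gabrielov}, Theorem 3]\label{mult}
Let $\xi$ be a vector field on $\mathbb C^n$ with polynomial coefficients of degree at most $d'\ge1$, and let $\gamma$ be its trajectory through a point where $\xi\ne0$. Let $F$ be a polynomial of degree at most $d\ge n-1$ that is not identically zero on $\gamma$. Then $F$ vanishes on $\gamma$ at that point to order at most $2^{2n-1}\sum_{i=1}^n\bigl(d+(i-1)(d'-1)\bigr)^{2n}$.
\end{fact}

\noindent{\bf Proof of Theorem \ref{main}(a).}
Let $f$ be a kernel or a difference of atoms, and restrict it to any line through the origin, with parameter $t$. Consider the following functions of $t$: the parameter itself, the $\exp(-M)$ for the masses $M$, the IDB atoms, the inverse of the Jacobian determinant of the system (\ref{flat}), and all instances of $1/(1-b_r)$ and $\lambda_r$. There are $\poly(\nu)$ of them. By implicit differentiation, they form a trajectory of a polynomial vector field of degree $\poly(\nu)$. This field is nowhere zero because $t'=1$. Also, $f$ is linear in these functions. By Fact~\ref{mult}, there is a bound $N=2^{\poly(\nu)}$, independent of the line, such that $f$ vanishes on the line if its Taylor polynomial of degree $N$ does.

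So $f$ reduces to 0 modulo $W$ exactly when that Taylor polynomial does. The Taylor polynomials can be computed from (\ref{flat}) in time $2^{\poly(\nu)}$. Substitute a rational parametrization of the zero set of $W$. Then $\Phi(W)_X$ is the solution space of $2^{\poly(\nu)}$ linear equations in $\poly(\nu)$ unknowns. A round multiplies the bit length of the bases by at most $2^{\poly(\nu)}$. There are $\poly(\nu)$ rounds, so the total time is $2^{\poly(\nu)}$. \done

\noindent{\bf Proof of Theorem \ref{main}(b).}
The flat equations are now non-recursive. So each IDB atom is a polynomial in the EDB atoms and the $\exp(-M)$, given by a circuit of size $\poly(\nu)$. List the $\kappa$-instances over a set of at most $k$ variables as $\kappa_1,\dots,\kappa_n$, and let $w_i$ be the corresponding instances of $1-b_r$. Each $w_i$ has at most $N=2^{\poly(\nu)}$ monomials.

Take an integer basis $\theta^1,\dots,\theta^d$ of the space of mass vectors on which $W$ vanishes, and substitute $\exp(-M)=\prod_jy_j^{\theta^j_M}$. This turns each $w_i$ into an element of $\Q[e,y^{\pm1}]$ with at most $N$ monomials, equal to 1 at $e=0$, $y=1$. Let $Z$ be the space of rational vectors $c$ such that $\sum_ic_i\kappa_i$ reduces to 0 modulo $W$. Thus $c\in Z$ exactly when $\sum_ic_i\log w_i$ restricts to a linear form in the masses. Equivalently, some positive power of $\prod_iw_i^{c_i}$ is a monomial in $y$. By unique factorization, this says that
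\[ \sum_ic_i\,\mathrm{ord}_\omega(w_i)=0\qquad\mbox{for every irreducible }\omega\in\Q[e,y^{\pm1}]. \]
No $w_i$ is divisible by an EDB variable. In characteristic 0, a nonzero root of a univariate polynomial with $N$ terms has multiplicity less than $N$; this is Haj\'os's lemma, and follows from a Vandermonde determinant. Apply it in a variable that has two different exponents in $\omega$, over the field generated by the other variables. We get $\mathrm{ord}_\omega(w_i)<N$. So $Z$ is defined by linear equations whose coefficients have $\poly(\nu)$ bits, {\em whatever $W$ is}. The reduced echelon bases of $Z$ and of $\Phi(W)_X$ therefore have $\poly(\nu)$ bits in every round.

It remains to find $Z$. We have $c\in Z$ exactly when all derivatives of $\sum_ic_i\kappa_i$ in $e$ and $y$ vanish. The derivatives of the $\kappa_i$ are rational functions with circuits of size $\poly(\nu)$, using repeated squaring for the exponents $\theta^j_M$. Evaluate them at $n$ random integer points with $\poly(\nu)$ bits. By the lemma of \citet{Schwartz}, with high probability the resulting linear system is defined and has solution space $Z$. Its denominators and pivot minors have at most $2^{\poly(\nu)}$ bits. So, with high probability, they stay nonzero modulo a random prime with $\poly(\nu)$ bits. We carry out the whole computation modulo such a prime, and recover the echelon basis of $Z$ by rational reconstruction. Linear algebra then gives $\Phi(W)$. The final test on $p(\bar x)-q(\bar x)$ is a polynomial identity test of the same kind. \done

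\subsection{The Limits of Decidability}\label{limits}

We now show what happens outside the hypotheses of Theorem~\ref{main}. Part (i) below is Shmueli's theorem in this setting. Part (iii) adapts the reduction of \citet{IR} from Hilbert's tenth problem.

\begin{thm}\label{undec}
The following problems are undecidable.

\noindent(i) Equivalence of strongly tame programs, with positive correlation in place of independence.

\noindent(ii) Equivalence, under independence, of programs that satisfy (T2) and whose matrix $C$ has spectral radius 1.

\noindent(iii) Containment, under independence, of non-recursive programs; that is, whether $p\le q$ on every database.

\noindent(iv) Equivalence, under independence, of programs that satisfy (T1).
\end{thm}

\pf (i) Take the chain programs of two grammars in Chomsky normal form, with all confidences 1. Their classical equivalence is undecidable \citep{Shmueli}. Positive correlation combines by $\min$ and $\max$. So an atom has value at least $t>0$ exactly when it is classically derivable from the facts of value at least $t$, and equivalence is classical equivalence.

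(ii) Take the same programs under independence. Replace each goal $p$ by a new goal $p'$, with rules $p'(\bar x)\from{1}p(\bar x)$ and $p'(\bar x)\from{1}p'(\bar x)$. Then $p'(\bar a)$ is 1 if $p(\bar a)$ is classically derivable from the facts of positive value, and is 0 otherwise.

(iii) It is undecidable whether an integer polynomial $h(n_1,\dots,n_l)$ has a zero in the natural numbers \citep{Mat}. It has none exactly when $f=n_0(h^2-1)$ is nonnegative on $\mathbb N^{l+1}$. Use unary EDB predicates $e_0,\dots,e_l$. Given a database, keep each fact independently with probability equal to its confidence, and let $n_i$ count the $e_i$-facts kept. The cumulants of $n_i$ are integer combinations of the power sums $\sum_ze_i(z)^j$, $j\ge1$. So the expectation of $f(n_0,\dots,n_l)$ is a computable integer polynomial in these power sums, with no constant term.

Each monomial in the power sums has the form $\sum_{\bar z}B(\bar z)$ for a conjunction $B$ of EDB atoms. So the expectation is $S^+-S^-$, where $S^+$ and $S^-$ are sums of such expressions over two lists of conjunctions. For each $B$ in the list of $S^-$, add the rule $p\from{1/2}B(\bar z)$. For each $B$ in the list of $S^+$, take a new predicate $s$, and add two copies of $s(\bar z)\from{1}B(\bar z)$ and the rule $q\from{1/2}s(\bar z)$. An instance of $B$ with value $t$ contributes the factor $1-t/2$ to $1-p$ in the first case. It contributes $1-t+t^2/2$ to $1-q$ in the second. Now
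\[ 1-t+t^2/2\ \le\ 2^{-t}\ \le\ 1-t/2\qquad(0\le t\le1), \]
since both differences are concave and vanish at 0 and 1. Hence $1-q\le2^{-S^+}$ and $2^{-S^-}\le1-p$, with equality when all facts have value 0 or 1. If $f$ is nonnegative, then $S^+\ge S^-$ and $p\le q$ on every database. If $f$ takes a negative value, a database with values 0 and 1 has $p>q$.

(iv) Let $p_1,p_2$ be the two nullary goals constructed in (iii), and let $a,b$ be new nullary EDB predicates. Add flat rules that express
\[ y_i=a\,(b\oplus p_i),\qquad x_i=y_i\oplus x_ix_i\qquad(i=1,2), \]
\[ g=\tfrac49\bigl(\tfrac12y_1\oplus x_1\bigr)\oplus x_2,\qquad g'=\tfrac13y_1\oplus\tfrac13x_1\oplus x_2 . \]
The copy rules form no cycle, so (T1) holds. In the least fixpoint, $x_i=y_i/(1-y_i)$ if $y_i\le\frac12$, and $x_i=1$ otherwise. Expanding gives
\[ g'-g=\tfrac19(1-x_2)(y_1-x_1+x_1y_1), \]
which is nonzero exactly when $y_2<\frac12<y_1$. This cannot happen if $p_1\le p_2$ on every database. If $p_1>p_2$ on some database, it happens for $b=\frac12$ and $a=1/((b\oplus p_1)+(b\oplus p_2))$. So $g\equiv g'$ exactly when $p_1$ is contained in $p_2$. \done

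\section{Conclusions}

For tame programs with no constants and no repeated head variables, equivalence in the independence mode has finite certificates and is decidable. On the same rules, equivalence is undecidable classically and under positive correlation. Thus positive correlation, which Lakshmanan and Sadri singled out for making evaluation terminate, leaves equivalence undecidable, while independence gives up termination and makes it decidable. The reason is that independent disjunction sums logarithms, and logarithms of algebraic functions admit very few relations.

Several questions remain open: (1) lower bounds matching Theorem~\ref{main}, and a deterministic version of part (b); (2) the extension to constants, repeated head variables and stratified negation; and (3) whether the greatest certificate can be used to find a smallest equivalent program.

\end{document}
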